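# A Reciprocity Formula for Probability Propagation in Generic Networks with Many Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical model with a single loop, the correct marginals are a weighted average of the beliefs at all fixed points of belief propagation, including the complex ones. With two or more loops the same weights no longer give exact answers.

We derive an exact formula for any number of loops. It applies to pairwise networks with generic potentials and any finite number of states, on connected graphs without leaves. An explicit sum over the complex fixed points gives the partition function of the *inverse network*, whose edge matrices are the inverses of the original ones, together with its marginal at a chosen node. That node must have degree at least three, and each of its edges must lie on a loop. The weight of a fixed point depends only on its Bethe value and on the eigenvalues of the linearized update.

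For binary networks with even degrees, the inverse network is equivalent to the original one. The correct marginals at these nodes are then obtained from the network's own fixed points. We also show that, for positive potentials on any graph, an assignment on which all fixed points of belief revision agree without ties is the MAP assignment.

## 1 Introduction

Belief propagation computes correct marginals on trees (Pearl, 1988). Weiss (2000) determined what it computes on a single loop. Its fixed points correspond to the eigenvectors of the matrix $T$ that carries a message once around the loop. Suppose that the eigenvalues $\lambda_k$ of $T$ are distinct, and let $b^{(k)}$ be the corresponding beliefs. Then the partition function and the correct marginals are

$$Z=\sum_k\lambda_k,\qquad p=\frac{\sum_k\lambda_k\,b^{(k)}}{\sum_k\lambda_k}.\tag{1}$$

Thus the error at the fixed point that the algorithm finds is accounted for exactly by the fixed points that it misses.

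It is natural to ask whether this survives on other graphs. Every fixed point has a Bethe value (Yedidia et al., 2005), which on a single loop is its eigenvalue. Knoll et al. (2018) computed all fixed points of small networks and studied Bethe-weighted averages as approximations. Watanabe (2026) proved that, for generic potentials on a large class of graphs, $Z$ is a symmetric rational function of the Bethe values. That theorem does not express $Z$ as a sum over fixed points. The obvious sum already fails for two loops (Section 4.5).

Here we show that an additive formula does exist, in reciprocal form. For a single loop, the eigenvectors of $T$ also diagonalize $T^{-1}$, so the same fixed points solve a second network, whose partition function is $\sum_k1/\lambda_k$. It is this property that extends to many loops. For generic potentials, at a node $o$ of degree $d_o\ge3$ whose edges all lie on loops, we prove that

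$$\sum_{\text{fixed points}}\frac{1}{c\,\det(I-J^{-1})\;b_o(a)}=K\,Z^*\,\bigl[d_o-(d_o-1)\,p^*_o(a)\bigr].$$

Here $c$ is the Bethe value, $J$ is the Jacobian of the update, $K$ is an explicit integer, and stars refer to the inverse network. We make no assumption about the lengths of the loops or the strength of the interactions. The formula is an identity, and it does not provide a fast algorithm.

## 2 Formulation – networks, inverse networks and fixed points

Let $G$ be a connected simple graph with $V$ nodes and $E$ edges. We assume that every node has degree $d_i\ge2$, since observed nodes and attached trees can be absorbed into the node potentials. Each variable takes values in $\{1,\dots,q\}$, where $q\ge2$.

A network consists of vectors $\phi_i$ and $q\times q$ matrices $\Psi_{ij}=\Psi_{ji}^T$. We allow complex entries. Its partition function is

$$Z=\sum_x\prod_i\phi_i(x_i)\prod_{ij}\Psi_{ij}(x_i,x_j).$$

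We write $Z_o(a)$ for the part of this sum with $x_o=a$, so that the marginal is $p_o(a)=Z_o(a)/Z$.

The **inverse network** has the same graph and the potentials

$$\phi_i^*(x)=1/\phi_i(x),\qquad \Psi^*_{ij}=\Psi_{ji}^{-1}.$$

Inverting twice returns the original network.

Let $\odot$ denote componentwise multiplication. The steady states of belief update satisfy

$$u_{i\to j}\propto\phi_i\odot\bigodot_{k\in N(i)\setminus j}m_{k\to i},\qquad m_{i\to j}=\Psi_{ji}\,u_{i\to j}.\tag{2}$$

Define the normalizers

$$N_i=\sum_x\phi_i(x)\prod_{k\in N(i)}m_{k\to i}(x),\qquad N_{ij}=u_{i\to j}^T\Psi_{ij}\,u_{j\to i}.$$

By a **fixed point** we mean a complex solution of (2), up to rescaling, in which no entry of any $u_{i\to j}$ or $m_{i\to j}$ vanishes and no normalizer vanishes. Its beliefs are

$$b_i(x)=\frac{\phi_i(x)\prod_km_{k\to i}(x)}{N_i}=\frac{u_{i\to j}(x)\,m_{j\to i}(x)}{N_{ij}},\qquad 
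b_{ij}(x,y)=\frac{u_{i\to j}(x)\,\Psi_{ij}(x,y)\,u_{j\to i}(y)}{N_{ij}}.\tag{3}$$

Its **Bethe value** is $c=\prod_iN_i\big/\prod_{ij}N_{ij}$.

Let $J$ be the Jacobian of one parallel update at the fixed point, acting on the logarithms of the messages modulo constants. This is a matrix of size $2E(q-1)$, and its eigenvalues govern the local rate of convergence. We give the fixed point the weight

$$W=\frac{1}{c\,\det(I-J^{-1})}.\tag{4}$$

A statement holds for **generic** potentials if it holds outside the zero set of a nonzero polynomial. Such a statement holds for almost every positive network, and also for the inverse of almost every positive network.

## 3 Intuition – why the inverse network?

This section is heuristic and is not used in the proofs.

A sum over all fixed points is a rational function of the potentials. A partition function is a polynomial. To make the two equal, we must control the poles of the sum.

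One source of poles is a collision of two fixed points. There $\det(I-J)$ vanishes, but the two large terms have opposite signs and cancel.

A more serious source is a fixed point whose normalizers all approach zero together. If they have size $z$, the beliefs have size $1/z$, and one expects

$$c\sim z^{V-E},\qquad \det(I-J)\sim z^{E-V+1}\qquad(E>V).$$

For a single loop $E=V$ and the Bethe value stays finite, which is what permits equation (1). Each further loop makes the divergence of $c$ worse. In the reciprocal expression $1/(c\det(I-J))$, however, the two effects of an added loop cancel. A single factor $1/z$ remains, whatever the number of loops, and dividing by one belief removes it.

The poles that are left lie where some $\Psi_{ij}$ is singular. These are exactly the poles of the inverse network.

## 4 Belief update in networks with multiple loops

**Claim 1 (reciprocity).** *Let $o$ be a node of degree $d_o\ge3$, each of whose edges lies on a loop, and let $K=\prod_i(d_i-1)^{q-1}$. For generic potentials there are finitely many fixed points, each has a finite weight, and for every state $a$*

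$$R(a):=\sum_{\text{fixed points}}\frac{W}{b_o(a)}=K\bigl[d_o\,Z^*-(d_o-1)\,Z^*_o(a)\bigr].\tag{5}$$

Summing over $a$, and writing $n_o=(q-1)d_o+1$, we obtain

$$Z^*=\frac{1}{Kn_o}\sum_xR(x),\qquad p_o^*(a)=\frac{1}{d_o-1}\left(d_o-\frac{n_o\,R(a)}{\sum_xR(x)}\right).$$

To solve a given network, one applies these formulas to its inverse. Since $Z^*$ is linear in each $\phi_i^*$, the marginal at any other node follows from $q$ evaluations of $Z^*$ with different evidence at that node.

The proof has three parts. We first bound the size of a single term when the potentials degenerate. We then show that $R(a)$ has at most simple poles, located where a matrix is singular. Finally we evaluate it in the limit where all matrices are singular.

### 4.1 The size of one term

Node and edge beliefs that are normalized and consistent form an affine space. We use the coordinates $b_i(x)$ and $b_{ij}(x,y)$ with $x,y<q$. Let $H$ be the Hessian, in these coordinates, of the negative Bethe entropy

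$$\sum_{ij}\sum_{x,y}b_{ij}\log b_{ij}-\sum_i(d_i-1)\sum_xb_i\log b_i .$$

We use two known facts.

First, fixed points correspond one to one with stationary points of the Bethe free energy (Yedidia et al., 2005). These are the consistent beliefs with nonzero entries that satisfy

$$\frac{b_{ij}(x,y)\,b_{ij}(q,q)}{b_{ij}(x,q)\,b_{ij}(q,y)}=\frac{\Psi_{ij}(x,y)\,\Psi_{ij}(q,q)}{\Psi_{ij}(x,q)\,\Psi_{ij}(q,y)},$$

$$\left(\frac{b_i(x)}{b_i(q)}\right)^{1-d_i}\prod_{j}\frac{b_{ij}(x,q)}{b_{ij}(q,q)}=\frac{\phi_i(x)}{\phi_i(q)}\prod_j\frac{\Psi_{ij}(x,q)}{\Psi_{ij}(q,q)}.$$

The correspondence is purely algebraic and holds over $\mathbb C$. Indeed, the first equation says that the entrywise quotient $b_{ij}/\Psi_{ij}$ has rank one. Its factors are the vectors $u$, and the second equation then becomes (2).

The logarithms of the left sides have Jacobian $H$. Generic potentials give a regular value of this algebraic map. They therefore have finitely many fixed points, each with $\det H\ne0$. Let $\theta$ denote the parameters $\log\phi_i(x)$ and $\log\Psi_{ij}(x,y)$ with $x,y<q$. Differentiating the equations gives

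$$\partial b/\partial\theta=H^{-1}.\tag{6}$$

Second, Watanabe and Fukumizu (2011) proved that

$$\det(I-J)=\det H\;\prod_{ij}\prod_{x,y}b_{ij}(x,y)\;\prod_i\prod_xb_i(x)^{1-d_i}.\tag{7}$$

Both sides are rational in the beliefs, so the identity extends from positive to complex beliefs.

**Weight lemma.** *For generic potentials, at every fixed point,*

$$W=\pm\frac{K}{c\,\det H}\;\prod_{ij}\frac{(\det b_{ij})^2}{\prod_{x,y}b_{ij}(x,y)}\;\prod_i\frac{1}{\prod_xb_i(x)}.\tag{8}$$

*Proof.* The two steps in (2) give a factorization $J=J_{\rm edge}J_{\rm node}$.

At node $i$, the matrix $J_{\rm node}$ has the block $(\mathbf 1\mathbf 1^T-I_{d_i})\otimes I_{q-1}$. Hence $\det J_{\rm node}=\pm K$.

On the directed edge $i\to j$, the matrix $J_{\rm edge}$ sends a function $f$ to the function $y\mapsto\sum_xf(x)\,b_{ij}(x,y)/b_j(y)$. This map fixes constants, so its determinant modulo constants is $\det b_{ij}/\prod_yb_j(y)$. By (3), this is nonzero when $\Psi_{ij}$ is invertible.

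Since $J$ has even size, $1/\det(I-J^{-1})=\det J/\det(I-J)$. Now substitute (7). $\square$

We next let the potentials depend on a small parameter $\tau$. A quantity has **order** $v(f)=r$ if $f/\tau^r$ tends to a finite nonzero limit. The following lemma compares the orders of the messages entering a node with those of the vectors leaving it.

**Counting lemma.** *Let $\mu_1,\dots,\mu_d$, with $d\ge2$, be nonnegative functions of the state, each with minimum zero. Define*

$$\nu=\min_x\sum_j\mu_j(x),\qquad e(x)=\sum_j\mu_j(x)-\nu,\qquad \eta_j=\max_x\,[\mu_j(x)-e(x)],$$

$$h_j(x)=e(x)+\eta_j-\mu_j(x),\qquad \Gamma=\sum_{j,x}h_j(x)-\nu .$$

*Then:*

1. *$\Gamma\ge\sum_xe(x)$.*
2. *If $\Gamma=0$, every $\mu_j$ is identically zero.*
3. *If $d\ge3$ and $\Gamma=e(a)>0$ for some state $a$, exactly one $\eta_j$ is nonzero.*

*Proof.* Let $x^*$ be a state with $e(x^*)=0$, and put $\gamma_j=\eta_j-\mu_j(x^*)\ge0$. For each $j$ choose a state $x_j$ with $\mu_j(x_j)=0$, taking $x_j=x^*$ whenever possible. Let $I_x=\{j:x_j=x\}$. Since $\nu=\sum_j\mu_j(x^*)$, we have $\Gamma=\sum_x\Gamma(x)$, where

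$$\Gamma(x)=\sum_jh_j(x)-\sum_{j\in I_x}\mu_j(x^*).$$

All $h_j(x)$ are nonnegative. Therefore

$$\Gamma(x)\ge\sum_{j\in I_x}\bigl(e(x)+\gamma_j\bigr)\quad\text{if }I_x\ne\emptyset,\qquad 
\Gamma(x)=(d-1)\,e(x)+\sum_j\gamma_j\quad\text{if }I_x=\emptyset .\tag{9}$$

In both cases $\Gamma(x)\ge e(x)$, which proves part 1.

Suppose that equality holds in part 1. Then every $\gamma_j$ is zero, by (9). At a state with $e(x)=0$ we have $\mu_j(x)\le\eta_j=\mu_j(x^*)$, and both sides sum over $j$ to $\nu$. Hence

$$\mu_j(x)=\eta_j\ \text{ for all }j,\quad\text{whenever }e(x)=0.\tag{10}$$

In part 2, $e$ vanishes everywhere. By (10), each $\mu_j$ is constant, and so it is zero.

In part 3, $e$ vanishes except at $a$, and $\Gamma(a)=e(a)$. Because $d\ge3$, equation (9) forces $|I_a|=1$. For $j\notin I_a$, equation (10) gives $\eta_j=\mu_j(x_j)=0$. For $j\in I_a$, the choice of $x_j$ gives $\eta_j=\mu_j(x^*)>0$. $\square$

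Now consider a family of fixed points whose entries are convergent Laurent series in a root of $\tau$. Suppose that the entries of each $\phi_i$ have order zero and that those of each $\Psi_{ij}$ are bounded. Put $D_{ij}=v(\det\Psi_{ij})$. Scale each $u_{i\to j}$ so that the smallest order of its entries is zero, and keep $m_{i\to j}=\Psi_{ji}u_{i\to j}$.

We choose coordinates adapted to this family:

- From each $b_i$, omit one entry of smallest order.
- From each $b_{ij}$, omit a row $x$ and a column $y$ for which $u_{i\to j}(x)$ and $u_{j\to i}(y)$ have order zero.

The set $\mathcal B$ of remaining entries is a system of affine coordinates for the beliefs. Define

$$L=\det\left(\frac{\partial\log\ell}{\partial\theta}\right)_{\ell\in\mathcal B}.$$

Let $t$ be the sum of the orders of those entries of the matrices $\Psi_{ij}$ that lie in the omitted rows and columns.

**Order lemma.** *There is a number $A\ge0$, independent of the omitted entries, such that*

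$$v\bigl(W/b_o(a)\bigr)=A-t+v(L).\tag{11}$$

*If $A=0$, all entries of every $u_{i\to j}$ and every $b_i$ have order zero, while $N_{ij}$ and all entries of $m_{i\to j}$ have order $D_{ij}$.*

*Proof.* Let $\delta_{ji}$ be the smallest order of an entry of $m_{j\to i}$. Since $u_{j\to i}=\Psi_{ij}^{-1}m_{j\to i}$, Cramer's rule gives $\delta_{ji}\le D_{ij}$.

At node $i$, apply the counting lemma to $\mu_j(x)=v(m_{j\to i}(x))-\delta_{ji}$. Denote the resulting quantities by $\nu_i,e_i,\eta_{ij},h_{ij},\Gamma_i$. Put $\rho_i=-\min_xv(b_i(x))$. This is nonnegative because the entries of $b_i$ sum to one. Equations (2) and (3) give

$$v(u_{i\to j}(x))=h_{ij}(x),\qquad v(b_i(x))=e_i(x)-\rho_i,$$

$$v(N_i)=\nu_i+\rho_i+\sum_j\delta_{ji},\qquad v(N_{ij})=\rho_i+\eta_{ij}+\delta_{ji}.\tag{12}$$

By (6), $1/\det H$ is a nonzero constant times $L\prod_{\ell\in\mathcal B}\ell$. This product cancels every belief entry in the denominators of (8), except the omitted ones. Apart from $L$, the factors of $W/b_o(a)$ therefore have the following orders.

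- The factor $1/c$ has order $\sum_{ij}v(N_{ij})-\sum_iv(N_i)$.
- Node $i$ contributes $\rho_i$.
- The factor $1/b_o(a)$ has order $\rho_o-e_o(a)$.
- For an edge, put $s_{ij}=\sum_xh_{ij}(x)+\sum_yh_{ji}(y)$. Then $\det b_{ij}$ has order $D_{ij}+s_{ij}-q\,v(N_{ij})$. The $2q-1$ omitted entries have total order $s_{ij}+t_{ij}-(2q-1)\,v(N_{ij})$, where $t_{ij}$ is this edge's share of $t$. So the edge contributes $2D_{ij}+s_{ij}-t_{ij}-v(N_{ij})$.

Adding these gives (11), with

$$A=\sum_{ij}(2D_{ij}-\delta_{ij}-\delta_{ji})+\sum_{i\ne o}\Gamma_i+\bigl(\Gamma_o-e_o(a)\bigr)+\rho_o .$$

Every summand is nonnegative.

Suppose that $A=0$. Then $\delta_{ij}=\delta_{ji}=D_{ij}$ on every edge, and $\rho_o=0$. At each node $i\ne o$, part 2 of the counting lemma shows that the functions $\mu_j$ vanish, so $\eta_{ij}=0$.

Now evaluate $v(N_{ij})$ in (12) from both ends of each edge. This shows that $\rho$ is constant on each component of $G-o$, and that $\eta_{oj}=\rho_j$ for every neighbor $j$ of $o$. Every edge at $o$ lies on a loop, so every component of $G-o$ is joined to $o$ by at least two edges. It is therefore impossible for exactly one $\eta_{oj}$ to be nonzero.

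Since $\Gamma_o=e_o(a)$, part 3 of the counting lemma forces $\Gamma_o=0$. The functions $\mu_j$ thus vanish at $o$ as well, and all $\rho_i$ are zero. The stated orders follow from (12). $\square$

### 4.2 Locating the poles

The sum $R(a)$ is symmetric in the fixed points, so it is a rational function of the potentials. Multiplying one matrix $\Psi_{ij}$ by a scalar multiplies $c$ by that scalar, and changes neither $J$ nor the beliefs. Hence

$$P=R(a)\prod_{ij}\det\Psi_{ij}$$

is homogeneous of degree $q-1$ in each matrix.

**Pole lemma.** *$P$ is a polynomial in the entries of the matrices, with coefficients that are Laurent polynomials in the entries of the $\phi_i$.*

*Proof.* Consider the space of potentials in which the entries of the $\phi_i$ are nonzero. It suffices to show that $P$ has no pole along any irreducible hypersurface of this space.

Near a generic point of such a hypersurface, choose analytic coordinates $(\tau,s)$ in which it is given by $\tau=0$. For small $\tau\ne0$ the fixed points form a finite unbranched cover. Each entry $\ell$ of a message or belief therefore has the form $\tau^{v(\ell)}g(\tau^{1/r},s)$, with $g$ analytic and $r$ a positive integer. After moving the base point, we may assume that $g(0,s)\ne0$. Thus

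$$d\log\ell=\bigl(v(\ell)+O(\tau^{1/r})\bigr)\frac{d\tau}{\tau}+O(1)\,ds.\tag{13}$$

The matrix defining $L$ is a bounded matrix plus a matrix of rank one and size $O(1/\tau)$. Hence $v(L)\ge-1$.

The rational function $R(a)$ has integer order along the hypersurface. It therefore has no pole there if each of its terms has order greater than $-1$. There are three cases.

*The hypersurface is neither the zero set of a matrix entry nor that of a determinant.* Then $t=0$ and all $D_{ij}=0$. If $A>0$, the order in (11) exceeds $-1$. If $A=0$, every belief entry has order zero. Equation (13) then gives $v(L)\ge-1+1/r$, and the order again exceeds $-1$.

*The hypersurface is $\Psi_{ij}(x,y)=0$.* Take $\tau$ to be this entry. All $D_{ij}$ are zero, and $t\le1$. The derivatives $\partial\log\tau/\partial\theta$ are bounded, so $v(L)\ge0$. If $A>0$, the order exceeds $-1$. If $A=0$, all entries of the vectors $u$ have order zero. We may then omit a row and a column that avoid $(x,y)$. This makes $t=0$, and the order is nonnegative.

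*The hypersurface is $\det\Psi_{ij}=0$.* A generic singular matrix has no zero entry, so $t=0$. Every term has order at least $-1$. Thus $R(a)$ has at most a simple pole, which is cancelled in $P$. $\square$

### 4.3 The limit of singular matrices

Let $C_{ij}=(\det\Psi_{ij})\,\Psi^*_{ij}$ be the cofactor matrix. After multiplication by the determinants, Claim 1 states that $P=Q$, where

$$Q=K\sum_x\bigl(d_o-(d_o-1)\mathbf 1[x_o=a]\bigr)\prod_i\phi_i^*(x_i)\prod_{ij}C_{ij}(x_i,x_j).$$

Both $P$ and $Q$ have degree $q-1$ in each matrix. The determinant is irreducible of degree $q$, so a polynomial of degree $q-1$ that vanishes on singular matrices is zero. Applying this to one edge at a time, we see that it suffices to prove $P=Q$ when all matrices are singular.

Fix a generic point of this kind. Each matrix has rank $q-1$, and $C_{ij}=\kappa_{ij}\kappa_{ji}^T$, where $\kappa_{ij}$ spans the kernel of $\Psi_{ji}$ and has no zero entry.

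**Which fixed points contribute.** The $E$ determinants form part of a local coordinate system. Write them as $\det\Psi_{ij}=\tau\sigma_{ij}$, with one $\sigma_{ij}$ equal to one and the others generic. Let $\tau\to0$.

The expansion (13) holds with the remaining $\sigma_{ij}$ included among the coordinates $s$. Each row of the matrix defining $L$ is then a bounded vector plus a bounded combination of the $E$ vectors $\partial\log\det\Psi_{ij}/\partial\theta$. These vectors have size $O(1/\tau)$, so $v(L)\ge-E$. Since $t=0$, each term of $P$ has order at least $A$. Only fixed points with $A=0$ can contribute to the limit.

For such a fixed point, the order lemma shows that $u_{i\to j}$ has a finite nonzero limit and that $\Psi_{ji}u_{i\to j}\to0$. The limit is therefore proportional to $\kappa_{ij}$. The rescaled messages $m_{k\to i}/\tau$ have limits with no zero entry. By (2), these limits satisfy

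$$\phi_i\odot\bigodot_{k\in N(i)\setminus j}m_{k\to i}\;\propto\;\kappa_{ij}\qquad\text{for all }j\in N(i).\tag{14}$$

**Solving the limiting equations.** The equations (14) at different nodes are independent. At node $i$ they imply that the vectors $\kappa_{ij}\odot m_{j\to i}$ are all proportional to one vector $z_i$. Substituting back shows that the solutions are

$$m_{j\to i}(x)=\frac{z_i(x)}{\kappa_{ij}(x)},\qquad z_i(x)^{d_i-1}=\alpha_i(x):=\phi_i^*(x)\prod_{j\in N(i)}\kappa_{ij}(x).\tag{15}$$

There are $(d_i-1)^q$ choices of $z_i$, and they are proportional in groups of $d_i-1$. The whole system therefore has exactly $K$ solutions. For generic $\phi_i$, the sum $S_i=\sum_xz_i(x)$ is nonzero for every choice.

Each solution is the limit of exactly one fixed point. To see this, rewrite (2) as

$$\phi_i\odot\bigodot_{k\in N(i)\setminus j}m_{k\to i}\;\propto\;C_{ij}\,m_{i\to j}.$$

At a solution (15), the right side equals $S_j\kappa_{ij}$, which has no zero entry. Since $C_{ij}$ has rank one there, the right side has derivative zero in logarithmic coordinates modulo constants. The left side has the invertible derivative $J_{\rm node}$. The implicit function theorem now applies.

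For $\tau\ne0$, the derivative of the right side is $J_{\rm edge}^{-1}$. It follows that $J^{-1}\to0$, and so $\det(I-J^{-1})\to1$.

**Adding the contributions.** We have $N_{ij}=m_{j\to i}^T\Psi^*_{ij}\,m_{i\to j}$. With the scaling (15), $N_{ij}\det\Psi_{ij}\to S_iS_j$, while $N_i\to S_i$ and $b_o(a)\to z_o(a)/S_o$. The corresponding term of $P$ tends to

$$\frac{S_o^{\,d_o}}{z_o(a)}\prod_{i\ne o}S_i^{\,d_i-1}.$$

Thus $P$ is $K$ times the average of this expression over independent choices of the roots $z_i(x)$. Averaging keeps exactly those monomials in $z_i$ whose exponents are all divisible by $d_i-1$.

For $i\ne o$, the monomials that survive in $S_i^{d_i-1}$ are the pure powers. Its average is $\sum_x\alpha_i(x)$.

At $o$, the exponent of $z_o(a)$ in $S_o^{d_o}$ must be congruent to $1$ modulo $d_o-1$. Because $d_o\ge3$, it is either $1$ or $d_o$. The surviving monomials are $z_o(a)^{d_o}$, with coefficient $1$, and $z_o(a)z_o(x)^{d_o-1}$ for $x\ne a$, with coefficient $d_o$. Hence

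$$P=K\Bigl(\alpha_o(a)+d_o\sum_{x\ne a}\alpha_o(x)\Bigr)\prod_{i\ne o}\sum_x\alpha_i(x).$$

Since $\prod_i\alpha_i(x_i)=\prod_i\phi_i^*(x_i)\prod_{ij}C_{ij}(x_i,x_j)$, this equals $Q$. Claim 1 is proved. $\square$

### 4.4 Binary networks with even degrees

For one class of networks, which includes the square lattice with periodic boundaries, no second network is needed.

**Claim 2.** *Let $q=2$, let all degrees be even, and let $d_o\ge4$. Put*

$$w=\frac{W}{b_o(1)\,b_o(2)},\qquad \Delta=\prod_{ij}\det\Psi_{ij}\;\prod_i\phi_i(1)\,\phi_i(2).$$

*For generic potentials, with all sums taken over the fixed points of the network itself,*

$$Z=\frac{\Delta}{K(d_o+1)}\sum w,\qquad 
p_o(a)-\frac12=-\frac{d_o+1}{d_o-1}\left(\frac{\sum w\,b_o(a)}{\sum w}-\frac12\right).$$

*Proof.* When all degrees are even, every edge lies on a loop, so Claim 1 applies. Let $\bar x$ denote the state other than $x$. Then

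$$\Psi_{ij}^*(x,y)=\frac{(-1)^{x+y}\,\Psi_{ij}(\bar x,\bar y)}{\det\Psi_{ij}},\qquad \phi^*_i(x)=\frac{\phi_i(\bar x)}{\phi_i(1)\,\phi_i(2)}.$$

In the product over edges, the sign $(-1)^{x_i}$ occurs $d_i$ times and cancels. Hence $Z^*=Z/\Delta$ and $p_o^*(\bar a)=p_o(a)$. Equation (5) for the state $\bar a$ becomes

$$\sum w\,b_o(a)=\frac{KZ}{\Delta}\bigl[d_o-(d_o-1)\,p_o(a)\bigr].$$

Summing over $a$ gives the first formula. Dividing by that sum gives the second. $\square$

### 4.5 An illustrative example

Take two binary loops that share one node $o$, with $\phi_o=(1,1)$. Let the product of the potentials around each loop be

$$\begin{pmatrix}1&1/3\\1/3&1\end{pmatrix}.$$

Then $d_o=4$, $K=3$, $Z=2$, $Z^*=81/32$ and $p_o^*(a)=1/2$.

At a fixed point, each loop selects an eigenvector of its own loop matrix, with the other loop acting as evidence at $o$. Let $r_1$ and $r_2$ be the ratios of the unselected to the selected eigenvalues. Then

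$$\frac{1}{\det(I-J^{-1})}=\frac{-3r_1^2r_2^2}{(1-r_1)(1-r_2)(1-r_1-r_2-3r_1r_2)}.$$

There are six fixed points.

| Number | $b_o(1)$ | $r_1,\ r_2$ | $c$ | $W$ | Total of $W/b_o(1)$ |
|---|---|---|---|---|---|
| 1 | $1/2$ | $1/2,\ 1/2$ | $8/9$ | $9/8$ | $9/4$ |
| 2 | $1/2$ | $1/2,\ 2$ in either order | $4/9$ | $-3$ | $-12$ |
| 1 | $1/2$ | $2,\ 2$ | $2/9$ | $72/5$ | $144/5$ |
| 2 | $1/2\pm3\sqrt5/14$ | $1/8,\ 1/8$ | $64/63$ | $-3/2240$ | $-21/320$ |

The last column sums to $1215/64$. The right side of (5) is $3\cdot\frac{81}{32}\cdot\frac52=1215/64$.

By contrast, the Bethe values sum to $254/63$, whereas $Z=2$. Equation (1) does not extend in its original form.

## 5 Belief revision in networks with multiple loops

Belief revision replaces the sum in the product $\Psi_{ji}u_{i\to j}$ by a maximum. Weiss (2000) showed that on a single loop its limit gives the MAP assignment. With two loops a fixed point can give a wrong assignment (Wainwright et al., 2005). Here too, considering all fixed points restores an exact statement. The argument is a short application of linear programming duality, and it needs no assumption on the graph.

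**Claim 3.** *For positive potentials on any graph, belief revision has a fixed point that either has a tie at some node or gives the MAP assignment. Consequently, if all fixed points give the same assignment without ties, that assignment is the MAP assignment.*

In particular, the conclusion holds if belief revision converges to the same untied assignment from all positive initial messages.

*Proof.* Let $\pi$ maximize the expected sum of the log potentials over nonnegative, normalized and consistent node and edge marginals. By duality and complementary slackness (see Werner, 2007), there are functions $g_{ij}$ such that

$$f_i(x)=\log\phi_i(x)+\sum_jg_{ij}(x),\qquad f_{ij}(x,y)=\log\Psi_{ij}(x,y)-g_{ij}(x)-g_{ji}(y)$$

attain their maxima throughout the supports of $\pi_i$ and $\pi_{ij}$. Subtract constants to make these maxima zero.

Write $\log m_{j\to i}=g_{ij}+\xi_{j\to i}$. Up to additive constants, belief revision becomes

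$$\xi_{i\to j}(y)\leftarrow\max_x\Bigl[f_{ij}(x,y)+f_i(x)+\sum_{k\in N(i)\setminus j}\xi_{k\to i}(x)\Bigr].$$

Iterate this monotone map from $\xi=0$. The iterates are nonincreasing. By induction and the consistency of $\pi$, each $\xi_{i\to j}$ remains zero on the support of $\pi_j$. Choosing $x$ in the support of $\pi_i$ shows that $\xi_{i\to j}\ge\min f_{ij}$. The iterates therefore converge to a fixed point.

Its log beliefs $f_i+\sum_k\xi_{k\to i}$ are nonpositive, and they vanish on the support of $\pi_i$. If there are no ties, $\pi$ is concentrated on the assignment that this fixed point selects. Every assignment is feasible for the linear program, so this one is optimal. $\square$

## 6 Discussion

A single fixed point already determines the distribution, because its beliefs reparameterize the potentials (Wainwright et al., 2003). Extracting a marginal from this description still requires a sum over configurations. The loop series of Chertkov and Chernyak (2006) replaces that sum with one over subgraphs. Equation (5) contains neither sum. Each of its terms is computed from one fixed point by a product and a determinant.

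The closest earlier result is that of Watanabe (2026), who also counts the complex fixed points. He uses less information, namely the Bethe values alone, and proves the existence of a rational expression for the partition function of the original network. Claim 1 uses the Jacobians and one node's beliefs as well. In return it gives an explicit additive expression, and it gives marginals.

Several ingredients come from elsewhere. The determinant identity (7) is due to Watanabe and Fukumizu. Weights of the form $1/\det(I-J)$ are familiar from the fixed point formula of Atiyah and Bott (1968). Evaluating a sum over the roots of an algebraic system by locating its poles is the classical method of Abel and Jacobi (see Griffiths, 1976). Sums over critical points divided by a Hessian also occur in the theory of toric residues (Szenes and Vergne, 2004). To our knowledge, the role of the inverse network and the identity (5) are new. Claim 3 is related to earlier connections between belief revision and linear programming for particular problems, such as that of Sanghavi et al. (2009).

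Claim 1 has definite limits. The weights are complex, and the fixed points are in general too numerous to list. The example shows that the stable fixed points may carry little weight, so the formula gives no bound on the error of an ordinary run. We have obtained a formula in terms of a network's own fixed points only for binary networks with even degrees. We do not know whether a comparable one exists in the remaining cases.

## 7 Conclusion

For a single loop, the fixed points of belief propagation together give the exact answer. We have shown that this extends to generic pairwise networks with arbitrarily many loops, at nodes of degree at least three whose edges lie on loops. The network that the fixed points solve is in general the inverse one. A single loop hides this distinction, because a matrix and its inverse have the same eigenvectors.
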